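\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Age of Information in Decentralized Parallel Queues: A Short Proof of the Doncel--Assaad Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the Age of Information (AoI) of Poisson sources that route their updates at random to parallel M/M/1/(N+1)* queues, with a monitor that keeps the freshest update of each source. Doncel and Assaad bounded the average AoI of this system by filling the queues with fake updates and solving the equations of a Stochastic Hybrid System (SHS). We give a short direct proof of their bound, for any number of sources and queues and any buffer size. Reading time backward, we locate one packet that must have been delivered. Its mean age is exactly the bound, and computing it takes one scalar equation. The bound then extends to exponential losses of packets in service. We also show that, with two or more queues, it can fail if obsolete packets overwrite fresher ones at the monitor.
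\end{abstract}

\section{Introduction}

The Age of Information (AoI) is the time elapsed since the generation of the freshest update that a monitor has received. Following \cite{KYG12}, much work has been devoted to its average value when the updates cross a queueing system; see the survey \cite{survey}. The M/M/1/2* queue, where an arrival replaces the waiting packet, was analyzed in \cite{CCE16}. Yates and Kaul \cite{YK19} developed the Stochastic Hybrid System (SHS) method, which reduces the average AoI to a linear system, together with the device of fake updates. Parallel servers are studied, for instance, in \cite{Y18,JZW21,FCWN23}.

Doncel and Assaad \cite{DA22} considered several sources that route their packets at random to $K$ parallel queues, each with a buffer of size $N$. Their main theorem \cite[Thm.~2]{DA22} is an explicit upper bound on the average AoI. Their proof, the only earlier one that we know, has four parts. It builds an auxiliary system that fake updates keep full, argues from sojourn times that this system has a larger age, applies the SHS theorem \cite[Thm.~4]{YK19}, and solves $1+K(N+1)$ linear equations.

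In this paper, we work with the real queues and read their events backward in time. Time reversal is not new in the study of AoI. Maranzatto and Michelen \cite{MM24} use it to identify the age in a gossip network with a first passage time; see also \cite{NIA22} for the age distribution in preemptive memoryless networks. In those networks a node always keeps the fresher packet, whereas here a packet waits in line and may be replaced by a packet of another source. We also use the fact that the position of a packet after a departure fixes the number of services it still needs, as Cao \cite{Cao26} does for a single queue with blocking.

Our main contribution is a proof of the bound that needs no auxiliary system, no comparison of two age processes and no SHS. It rests on one observation: \emph{the last packet to enter a queue before a service completion is never replaced.} We add two complements, which the proof does not use. The first is a version of the bound with losses in service, which \cite[Thm.~2]{DA22} does not cover. The second shows that the bound needs a monitor that ignores obsolete packets.

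Section~\ref{sec:model} describes the model. Section~\ref{sec:bound} presents the bound and the two complements, and Section~\ref{sec:conclusion} concludes. The whole proof of the bound is in Appendix~\ref{app:proof}, which can be read right after Theorem~\ref{thm:bound}.

\section{AoI and Poisson Clocks}
\label{sec:model}

There are $n\ge1$ sources and $K\ge1$ queues. Source $i$ generates packets as a Poisson process of rate $\lambda_i>0$ and sends each of them to queue $j$ with probability $p_{ij}$. Service times in queue $j$ are exponential with rate $\mu_j>0$. Arrivals, routing decisions and service times are all independent.

Each queue is an M/M/1/(N+1)* queue with $N\ge0$. It has positions $1,\dots,N+1$, and position $1$ is the server. An arriving packet takes the first free position. If there is none, it replaces the packet in position $N+1$, whatever the source of that packet. For $N=0$, this is preemption in service.

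We follow source $1$ and number its packets in order of generation. Packet $i$ is generated at time $s_i$ and delivered at time $s_i'$, with $s_i'=\infty$ if it is discarded. As in \cite[Sec.~II]{DA22}, the age and the average AoI are
\begin{align}
\Delta(t)&=t-\max\{s_i : s_i'\le t\},\label{eq:age}\\
\Delta&=\lim_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt.\nonumber
\end{align}

By Poisson splitting and memorylessness, the system can be driven by $3K$ independent Poisson processes on $\mathbb R$, which we call \emph{clocks}. The three clocks of queue $j$ give
\begin{itemize}
\item the arrivals of source $1$, at rate $a_j=\lambda_1p_{1j}$;
\item the other arrivals, at rate $b_j=\sum_{k>1}\lambda_kp_{kj}$;
\item the \emph{ticks}, at rate $\mu_j$.
\end{itemize}
At a tick, the packet in position $1$ is delivered and the others advance by one position. A tick of an empty queue has no effect.

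The passage to the steady state is standard. A run of $N+1$ ticks with no arrival empties a queue, and such runs occur arbitrarily far in the past and in the future. The clocks therefore determine a stationary evolution on all of $\mathbb R$. A system started at time $0$ in any state has the same queue contents after a finite time, and the same age once a later packet of source $1$ is delivered. So we may work with the stationary evolution. Poisson clocks are ergodic under time shifts, and the time average of a non-negative stationary ergodic process almost surely equals its mean \cite[Ch.~12]{DVJ08}. Hence, almost surely,
\begin{equation}
\Delta=\E[\Delta(0)].
\label{eq:ergodic}
\end{equation}

\section{Upper Bound on the Average AoI of Parallel Queues}
\label{sec:bound}

The following result is \cite[Thm.~2]{DA22}.\footnote{In the arXiv version, the statement has $\lambda_jp_{1j}$ in the denominator. This is a misprint for the $\lambda_1p_{1j}$ derived in its Appendix~A.}

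\begin{theorem}
\label{thm:bound}
In the system of Section~\ref{sec:model}, for all $n\ge1$, $K\ge1$ and $N\ge0$, the average AoI of source $1$ satisfies
\begin{equation}
\Delta\le\frac{1}{\sum_{j=1}^K\mu_j}
\Bigg(1+KN+\sum_{j=1}^K\frac{\sum_{k>1}\lambda_kp_{kj}+\mu_j}{\lambda_1p_{1j}}\Bigg),
\label{eq:bound}
\end{equation}
where the right-hand side is $+\infty$ if some $p_{1j}$ is zero.
\end{theorem}

The proof is in Appendix~\ref{app:proof}. The three terms in the parentheses come from three steps back in time: to the latest tick of any queue, then over $N$ more ticks of that queue, and then to a packet of source $1$ that was the last to arrive before a tick.

\subsection{Queues With Packet Losses}

Suppose now that the packet in service in queue $j$ is lost after an independent exponential time of rate $\theta_j\ge0$. Doncel and Assaad note that their fake updates cannot account for such losses. However, a lost packet is as useless to source $1$ as a packet of another source, so this case reduces to Theorem~\ref{thm:bound}.

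\begin{proposition}
\label{prop:loss}
Let $\nu_j=\mu_j+\theta_j$ and suppose that $a_j>0$ for all $j$. In the system with losses,
\begin{equation}
\Delta\le\frac{1}{\sum_{j=1}^K\nu_j}
\Bigg(1+KN+\sum_{j=1}^K\frac{\nu_j(b_j+\nu_j)+a_j\theta_j}{a_j\mu_j}\Bigg).
\label{eq:loss}
\end{equation}
\end{proposition}

\begin{proof}
A service in queue $j$ ends at rate $\nu_j$, and an independent coin makes it a delivery with probability $\mu_j/\nu_j$. The coins do not affect the motion of the packets, so each packet may toss its coin on arrival. Count the packets of source $1$ with a losing coin among those of the other sources. The age of source $1$ is then that of a system without losses in which the clocks of queue $j$ have rates $a_j\mu_j/\nu_j$, $b_j+a_j\theta_j/\nu_j$ and $\nu_j$. Theorem~\ref{thm:bound} with these rates gives \eqref{eq:loss}.
\end{proof}

For $K=1$ and $N=0$, the right-hand side of \eqref{eq:loss} is $(a_1+b_1+\mu_1+\theta_1)/(a_1\mu_1)$, which is the exact average AoI found in \cite[Prop.~1]{DA22}.

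\subsection{AoI Comparison With an Overwriting Monitor}

Parallel queues can deliver packets out of order, and \eqref{eq:age} ignores a packet that is obsolete on delivery. The SHS transitions for two parallel queues in \cite[Sec.~III]{DA22} instead let every delivered packet overwrite the monitor. Let $\widetilde\Delta(t)$ be the age of the most recently delivered packet of source $1$. For $K=1$ we have $\widetilde\Delta(t)=\Delta(t)$. For $K\ge2$, the next result shows that Theorem~\ref{thm:bound} has to be read with definition \eqref{eq:age}.

\begin{proposition}
For every $K\ge2$ and $N\ge0$, there is a system with one source and no losses in which the time average of $\widetilde\Delta(t)$ exceeds the right-hand side of \eqref{eq:bound}.
\end{proposition}

\begin{proof}
Take $a_1=m$, $\mu_1=m^2$ and $a_j=\mu_j=1$ for $j>1$, and let $m\to\infty$. The right-hand side of \eqref{eq:bound} is
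\[
\frac{m+K(N+1)}{m^2+K-1}=\frac{1+o(1)}{m}.
\]
Let $G$ be the intersection of three independent events:
\begin{itemize}
\item Queue $1$ is empty at time $-1/m$. This has probability $(\sum_{k=0}^{N+1}m^{-k})^{-1}=1-o(1)$.
\item At time $-1/m$, the latest event of queue $2$ is an arrival that is at least two time units old. This has probability $e^{-4}/2$.
\item In $(-1/m,0]$ no packet arrives, queue $2$ ticks exactly once, and queues $3,\dots,K$ do not tick. This has probability $(e^{-1}+o(1))/m$.
\end{itemize}
On $G$, the last delivery before time $0$ comes from queue $2$, and $\widetilde\Delta(0)\ge2$. Moreover, $\widetilde\Delta(0)$ is always at least the time $Z$ since the last arrival to the system, which is exponential with rate $m+K-1$. Thus $\widetilde\Delta(0)\ge\min(Z,1)+\mathbf 1_G$, and
\[
\E[\widetilde\Delta(0)]\ge\frac{1+e^{-5}/2+o(1)}{m}.
\]
As in \eqref{eq:ergodic}, this mean is the time average of $\widetilde\Delta(t)$, so any sufficiently large $m$ works.
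\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For parallel M/M/1/(N+1)* queues with probabilistic routing, the bound of Doncel and Assaad is the mean age of one delivered packet, which can be found from the clocks without knowing the content of any queue. This proves the bound for a monitor that keeps the freshest update, and a change of rates extends it to exponential losses in service. For an overwriting monitor and two or more queues, the bound can fail.

\appendices
\section{Proof of Theorem~\ref{thm:bound}}
\label{app:proof}

We may assume that $a_j>0$ for all $j$. Let $\hat\mu=\sum_{j=1}^K\mu_j$. Starting from time $0$, search backward as follows.
\begin{enumerate}
\item Go back to the latest tick of any queue. From now on, look only at that queue.
\item Go back $N$ more ticks.
\item Go back to the previous arrival. If it belongs to source $1$, stop. Otherwise, go back to the previous tick and repeat this step.
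\end{enumerate}
Let $-W$ be the time at which the search stops.

\emph{The packet found is delivered by time $0$.}
Each round of Step~3 starts at a tick, so this packet is the last arrival before some tick. It enters at a position at most $N+1$. Before any other packet arrives, a tick either delivers it or moves it to a position at most $N$. Only position $N+1$ is ever overwritten, so the packet is never replaced, and it is delivered within $N+1$ ticks of its arrival. Steps~1 and~2 provide $N+1$ ticks in $(-W,0]$. Therefore $\Delta(0)\le W$.

\emph{The mean of $W$ is the bound.}
Read backward, the clocks are independent Poisson processes with the same rates. By the strong Markov property, they start afresh after each move of the search. Step~1 has mean duration $1/\hat\mu$ and selects queue $j$ with probability $\mu_j/\hat\mu$. Given $j$, Step~2 has mean duration $N/\mu_j$. Each round of Step~3 has finite mean duration and is the last one with probability $a_j/(a_j+b_j)>0$. So the mean duration $h_j$ of Step~3 is finite, and the first round gives
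\[
h_j=\frac{1}{a_j+b_j}+\frac{b_j}{a_j+b_j}\left(\frac1{\mu_j}+h_j\right),
\]
that is, $h_j=(b_j+\mu_j)/(a_j\mu_j)$. By \eqref{eq:ergodic},
\begin{align*}
\Delta\le\E[W]
&=\frac1{\hat\mu}+\sum_{j=1}^K\frac{\mu_j}{\hat\mu}\left(\frac{N}{\mu_j}+h_j\right)\\
&=\frac1{\hat\mu}\Bigg(1+KN+\sum_{j=1}^K\frac{b_j+\mu_j}{a_j}\Bigg),
\end{align*}
which is \eqref{eq:bound}.\hfill$\square$

\begin{remark}
For $N\ge1$, tracing the time stamp of the monitor backward through the fake-update transitions of \cite[App.~A]{DA22} leads to the same three steps, which explains why the two proofs give the same expression. The simplification comes from seeing that the packet so found is delivered by the real queue.
\end{remark}

\end{document}
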